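# Sharp Excess Risk Bounds for Partially Linear Models with Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical risk minimization over the sum of an unconstrained linear model with bounded features and a bounded class with a finite sup-norm entropy integral. Huang and Szepesvári (2014) bounded its excess risk under regularity conditions that include curvature of the loss and a Lipschitz solution path. We remove these two conditions and sharpen the bound, assuming that the loss is convex, has a subgaussian local Lipschitz coefficient and has bounded level sets. For a family of losses containing the Huber loss and all powers $|y-t|^p$, $p\ge1$, and for bounded responses, we prove a matching lower bound for every rule that returns a partially linear predictor. Above an explicit sample size, and under mild restrictions on the parameters, the two bounds agree up to a constant in the sample size, confidence, rank, entropy integral and smallest positive Gram eigenvalue.

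## 1 Introduction

A partially linear predictor has the form $h+g$, where $g$ is linear in a given feature vector and $h$ belongs to a nonparametric class. The linear part is usually fitted without a constraint. This complicates finite-sample analysis, since $g$ can be very large on inputs that are rarely observed.

Huang and Szepesvári [2014] proved a high-probability excess risk bound for this procedure without assuming that the model is correct. Let $\rho$ be the rank of the Gram matrix, $1/\kappa$ its smallest positive eigenvalue, and $C_H$ the entropy integral of the nonparametric class. They first bound $\|g\|_\infty$ and then use the Lipschitz constant of the loss on the resulting range. For the quadratic loss with bounded responses, even if the range is taken to be of order $\sqrt\kappa$, this gives a bound of order
$$\sqrt{\kappa}\,\frac{C_H+\sqrt{\rho\log (2\kappa)}}{\sqrt n}+\kappa\sqrt{\frac{\log(1/\delta)}{n}}.$$
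We show that, once $n$ exceeds a constant multiple of $\kappa\log(2\rho/\delta)$, the excess risk is at most of order
$$\frac{C_H}{\sqrt n}+\sqrt{\frac{\kappa\log(2\rho/\delta)}{n}}. \tag{1}$$
The same holds for the Huber loss and for $|y-t|^p$ with $1\le p\le2$. The eigenvalue no longer multiplies the nonparametric term, and the rank appears only in a logarithm.

When $\kappa\ge8\rho$, $\log(\rho+1)\le C_H^2\le n$ and $\delta\le1/4$, no rule with values in the model improves on (1) in the worst case. We also find the rate for $p>2$, where the nonparametric term has two regimes.

Section 2 gives the setting and Section 3 the results. Section 4 discusses related work. The proofs are in the appendices.

## 2 Problem Setting and Notation

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with law $P$, and let $P_n$ be the empirical measure. For a loss $\ell:\mathcal Y\times\mathbb R\to[0,\infty)$, put $L(f)=P\ell(Y,f(X))$ and $L_n(f)=P_n\ell(Y,f(X))$.

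The model is $\mathcal F=\mathcal H+\mathcal G$. Here $\|h\|_\infty\le r$ for all $h\in\mathcal H$, with $r\ge1$, and
$$\mathcal G=\{\langle\theta,\phi(\cdot)\rangle:\theta\in\mathbb R^d\},\qquad \|\phi(x)\|_2\le1 .$$
We write $f_n=h_n+g_n$ for any minimizer of $L_n$ over $\mathcal F$. A learning rule is *proper* if its output lies in $\mathcal F$.

Let $G=\mathbb E[\phi(X)\phi(X)^\top]$ have rank $\rho\ge1$ and smallest positive eigenvalue $\lambda_{\min}$, and fix any $\kappa\ge1/\lambda_{\min}$. After a null set is deleted, $\phi$ takes its values in the range of $G$. Then $\dim\mathcal G=\rho$ and
$$\|g\|_\infty^2\le\kappa\,Pg^2,\qquad g\in\mathcal G. \tag{2}$$

We write $\|f\|_n^2=P_nf^2$ and $\|f\|_{\infty,n}=\max_i|f(X_i)|$. The logarithm of the $u$-covering number of $(A,d)$ is $H(u,A,d)$. Suprema are assumed to be measurable.

## 3 Assumptions and Results

The rate depends on how quickly the loss grows.

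**Definition 1** (Growth Function). A convex $\Psi:[0,\infty)\to[0,\infty)$ is a *growth function of order $p\ge1$* if

- $\Psi(t)=t$ on $[0,1]$;
- $\Psi(at)\le a^p\Psi(t)$ for all $a\ge1$ and $t\ge0$;
- $\Psi(t)/t^2$ is monotone on $[1,\infty)$.

It is *subquadratic* if this ratio is nonincreasing and *superquadratic* if it is nondecreasing.

The basic example is $\max(t,t^p)$. Put $\psi(t)=\Psi(t)/t$, with $\psi(0)=1$, and
$$U=\max\{\sqrt\kappa,\Psi^{-1}(\kappa)\},\qquad B=\Psi(U)=\max\{\kappa,\Psi(\sqrt\kappa)\},\qquad M(t)=\max\Big\{1,\frac{\sqrt{\Psi(t)}}{t}\Big\}\quad(t\ge1).$$
In the subquadratic case, $B=\kappa$ and $M\equiv1$. Finally, let $Q_r=\mathbb E\max_{|t|\le r}\ell(Y,t)$.

**Assumption 3.1** (Loss Function). There are a growth function $\Psi$ of order $p$ and constants $\sigma,R\ge1$ with the following properties.

(i) *Convexity.* Each $\ell(y,\cdot)$ is convex, and $L(0)<\infty$.

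(ii) *Subgaussian Lipschitzness.* There is a function $K\ge0$ with $\mathbb E[\exp(K(Y)^2/\sigma^2)\mid X]\le2$ a.s. such that
$$|\ell(y,t)-\ell(y,t')|\le K(y)\,\psi(|t|\vee|t'|)\,|t-t'| \tag{3}$$
whenever $|t|,|t'|\le r+4RU$.

(iii) *Level set.* Every $g\in\mathcal G$ with $L(g)\le Q_r+1$ satisfies $P\Psi(|g|/R)\le1$.

**Assumption 3.2** (Entropy). For some $C_H\ge1$, almost surely $\int_0^1H^{1/2}(u,\mathcal H,\|\cdot\|_{\infty,n})\,du\le C_H$.

**Example 3.1** (Regular Residual Losses). Let $\ell(y,t)=\Lambda(|y-t|)$, where $\Lambda\ge0$ is convex, $\Lambda(0)=0$, $\Lambda(1)=1$, and $\Lambda$ satisfies the last two conditions of Definition 1. We call such a loss *regular of order $p$*. The powers $|y-t|^p$ and the Huber loss, normalized in this way, are regular.

Take $\Psi(t)=\max(t,\Lambda(t))$. The right derivative of $\Lambda$ is at most $p\psi$, so (3) holds with $K(y)=p2^{p-1}\psi(|y|)$. If $L(g)\le Q_r+1$, convexity gives $P\Psi(|g|/2)\le Q_r+2$, so $R=2(Q_r+2)$ is admissible.

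Thus Assumption 3.1 holds whenever $\mathbb E\Lambda(|Y|)<\infty$ and $\psi(|Y|)$ is uniformly subgaussian given $X$. If $|Y|\le1$ and $r=1$, then $\sigma$ and $R$ depend only on $p$.

*Remark 3.1.* Every problem covered by Huang and Szepesvári [2014] is covered here with $\Psi(t)=\max(t,t^2)$. Their level-set condition says that $\|f\|_n\le R_c$ for any $f\in\mathcal F$ with $\mathbb E[L_n(f)\mid X_{1:n}]\le c$. Fix $h_0\in\mathcal H$ and suppose $L(g)\le Q_r+1$. By convexity, $L(h_0+g/2)<c:=Q_{2r}+1$. The law of large numbers gives $(Pg^2)^{1/2}\le2(R_c+r)$, so (iii) holds with $R=4(R_c+r)$.

For (ii), use their subgaussian coefficient $K_\ell(\cdot,r+4R\sqrt\kappa)$. For an arbitrary loss, $\sigma$ may then depend on $\kappa$, as their constants do. Their curvature condition (their Assumption 3.2) and solution path condition (their Assumption 3.4) are not needed.

The first result controls the linear part. It needs no entropy condition.

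**Theorem 3.1.** *Let Assumption 3.1 hold. There is a constant $C$, depending only on $p,r,R$, such that the following holds. If $0<\delta<1$ and*
$$n\ge C\sigma^2B\log(2\rho/\delta), \tag{4}$$
*then with probability at least $1-\delta$, for all functions $h$ with $\|h\|_\infty\le r$ and all $g\in\mathcal G$ with $L_n(h+g)\le L_n(h)$,*
$$P\Psi\big(|g|/(4R)\big)\le1\qquad\text{and}\qquad\|g\|_\infty\le4RU .$$

For the main result, define
$$a_n=\min\big\{\sqrt\kappa,\ \Psi^{-1}\big(1\vee (n/C_H^2)\big)\big\},\qquad
\varepsilon_n(\delta)=\frac{M(a_n)\,C_H}{\sqrt n}+\sqrt{\frac{B\log(2\rho/\delta)}{n}} .$$
In the subquadratic case, $\varepsilon_n(\delta)$ equals (1).

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold. There is a constant $C$, depending only on $p,r,R$, such that for $0<\delta<1$ and $n$ satisfying (4), with probability at least $1-\delta$, every empirical risk minimizer satisfies*
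$$L(f_n)-\inf_{\mathcal F}L\le C\sigma\,\varepsilon_n(\delta).$$

For regular losses, this rate cannot be improved by any proper rule.

**Theorem 3.3.** *Let $\ell$ be regular of order $p$, with $\Psi$ as in Example 3.1. Let $n,\rho\ge1$, $\kappa\ge8\rho$, $C_H^2\ge1\vee\log(\rho+1)$ and $0<\delta\le1/4$. There are a feature map $\phi$ and a class $\mathcal H$ with $r=1$, satisfying Assumption 3.2 for every sample, with the following property.*

*For every proper, possibly randomized, rule $\hat f$, there is a law $P$ with $|Y|\le1$, $\operatorname{rank}G\le\rho$ and $\lambda_{\min}\ge1/\kappa$ under which, with probability at least $\delta$,*
$$L(\hat f)-\inf_{\mathcal F}L\ge c\min\{1,\varepsilon_n(\delta)\}.$$
*The constant $c>0$ depends only on $p$.*

In particular, for these losses a sample size of the order (4) is necessary for the excess risk to fall below a small constant. Substituting $\Psi(t)=\max(t,t^p)$ in Theorems 3.2 and 3.3 gives the following.

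**Corollary 3.4.** *Let $\ell(y,t)=|y-t|^p$, $\bar p=\max(p,2)$, $|Y|\le1$ and $r=1$. Let $\rho,\kappa,C_H,\delta$ be as in Theorem 3.3, and let $n\ge\max\{C_H^2,\ C_p\kappa^{\bar p/2}\log(2\rho/\delta)\}$. In the worst case over models and laws with these parameters, the best excess risk that a proper rule can guarantee with probability greater than $1-\delta$ is, up to factors depending only on $p$,*
$$\min\Big\{\kappa^{(\bar p-2)/4}\frac{C_H}{\sqrt n},\ \Big(\frac{C_H^2}{n}\Big)^{1/\bar p}\Big\}+\sqrt{\frac{\kappa^{\bar p/2}\log(2\rho/\delta)}{n}} .$$
*Every empirical risk minimizer attains it.*

## 4 Discussion

### 4.1 Earlier Risk Bounds

The closest result is that of Huang and Szepesvári [2014]. We keep their plan of localizing the linear part and then applying uniform convergence. The difference is that we localize in an Orlicz ball adapted to the loss, which records that $g$ is rarely large. Using convexity for localization is standard; see van de Geer [2000].

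For the quadratic loss, van de Geer [2014] controls the squares and inner products that arise when the loss is expanded. Her results contain the main ingredients of an upper bound for that particular loss, but a general loss has no such expansion. Recent minimax results for partially linear models, such as Hu and Simchi-Levi [2026], concern estimation of the linear coefficient, which is a different problem.

It is known that nonconvex classes can force slow rates on proper rules [Lee et al., 1998], and that least squares suffers from uneven leverage [Vaškevičius and Zhivotovskiy, 2023]. The constructions for Theorem 3.3 combine these effects. The restriction to proper rules matters: in linear least squares, improper rules can avoid all dependence on the design [Mourtada et al., 2021].

### 4.2 Relation to Sampling Discretization

Our chaining estimate, Lemma A.2, belongs to the literature on discretizing norms on subspaces that satisfy (2).

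- For powers, bounds with a single logarithm are due to Talagrand [1990] for $p=1$ and Rudelson [1999] for $p=2$.
- For $1<p<2$, Talagrand [1995] and Dai et al. [2022] have an additional iterated logarithm, which Dai and Kosov [2026] recently removed.
- Guédon and Rudelson [2007] treat $p>2$ with a logarithm of the sample size.
- For Orlicz functions and generalized linear models, Kosov and Tikhonov [2024] and Jambulapati et al. [2023] obtain bounds with several logarithms. The quantity $\Psi(\sqrt\kappa)$ already appears in the former.

We claim no novelty for Lemma A.2 in the case of powers $p\le2$. To match Theorem 3.3 we need a single $\log\rho$ for every growth function, and we give a full proof of this.

The proof uses the Gaussian shift argument behind the dual Sudakov inequality [Ledoux and Talagrand, 1991]. It also uses Talagrand's idea of paying for a chain with increments of a convex functional, with position-dependent weighted norms as in van Handel [2018] and Lee [2023].

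## 5 Conclusions and Future Work

For regular losses and bounded responses, empirical risk minimization is minimax optimal among proper rules in the range covered by Theorems 3.2 and 3.3. The lower bounds use nonconvex classes $\mathcal H$ and do not exclude faster rates for convex ones. We make no optimality claim for losses of superpolynomial growth, or when $C_H^2<\log(\rho+1)$.

## A Appendix

We first collect the tools shared by the two upper bounds. Appendix B derives Theorem 3.2 from Theorem 3.1. Appendix C proves Theorem 3.1 and the chaining lemma, and Appendix D proves Theorem 3.3.

The symbol $\lesssim$ hides factors depending only on $p,r,R$. We use the following facts about Talagrand's functional $\gamma_2$ [Talagrand, 2014, Chapter 2; Dirksen, 2015, Theorem 3.2].

**(F1)** The functional $\gamma_2(A,d)$ is monotone and homogeneous in $d$. Moreover, $\gamma_2(A,d)\lesssim\int_0^\infty H^{1/2}(u,A,d)\,du$ and $\gamma_2(A\times A',d+d')\lesssim\gamma_2(A,d)+\gamma_2(A',d')$.

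**(F2)** A centered Gaussian process $W$ with canonical metric $d$ satisfies $\gamma_2(A,d)\lesssim\mathbb E\sup_AW$.

**(F3)** If each increment $Z_t-Z_{t'}$ has subgaussian norm at most $d(t,t')$, then for $s\ge1$ and $t_0\in A$,
$$\Big\|\sup_{t\in A}|Z_t-Z_{t_0}|\Big\|_{L^s}\lesssim\gamma_2(A,d)+\sqrt s\operatorname{diam}(A,d).$$

Define
$$F(t)=t\psi(|t|),\qquad\Phi(t)=\min\{\Psi(t),\max(t,t^2)\},\qquad\omega(t)=\Phi(t)/t^2,\qquad M_*=M(\sqrt\kappa).$$
Then $\Phi(U)=\kappa$ and $B=\kappa M_*^2$. The set $T=\{g\in\mathcal G:P\Psi(|g|)\le1\}$ is the unit ball of a norm $\|\cdot\|_\Psi$ on $\mathcal G$.

**Lemma A.1** (Elementary Properties of Growth Functions)**.**

*(i) The function $\psi\ge1$ is nondecreasing, $\psi(at)\le a^{p-1}\psi(t)$ for $a\ge1$, and*
$$\tfrac12\psi(|t|\vee|t'|)\,|t-t'|\le|F(t)-F(t')|\le p\,\psi(|t|\vee|t'|)\,|t-t'|.$$

*(ii) The ratio $\Phi(t)/t$ is nondecreasing, $\omega$ is nonincreasing, and $\Psi\le M_*^2\Phi$ on $[0,U]$.*

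*(iii) Let $\mu$ be a finite measure with $\mu\ge P_X$, and let $g\in\mathcal G$ satisfy $\int\Psi(|g|)\,d\mu\le S$. With $v=\Phi^{-1}(\kappa S)$, we have $\|g\|_\infty\le v$ and $\int g^2d\mu\le v^2/\kappa$. In particular, $\|g\|_\infty\le U$ on $T$.*

*Proof.* (i) The properties of $\psi$ follow from Definition 1. The order condition bounds the right derivative of $\Psi$ by $p\psi$, which gives the upper estimate. For $t>t'\ge0$ we have $F(t)-F(t')\ge(t-t')\psi(t)$. For arguments of opposite sign, $|F(t)-F(t')|\ge\Psi(|t|\vee|t'|)$.

(ii) In the subquadratic case $\Phi=\Psi$. In the superquadratic case $\Phi(t)=\max(t,t^2)$ and $U=\sqrt\kappa$. The claims follow in each case.

(iii) Let $u=\|g\|_\infty>0$. Pointwise, $\omega(u)g^2\le\Phi(|g|)$, so (2) gives $\Phi(u)=u^2\omega(u)\le\kappa S$. Hence $u\le v$, and $\int g^2d\mu\le S/\omega(v)=v^2/\kappa$. □

Put $S_n=1+\sup_{g\in T}P_n\Psi(|g|)$. Since $\Psi(|g|)\le B$ on $T$,
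$$S_n\le1+B,\qquad\sup_{g\in T}\|F\circ g\|_n\le\sqrt{BS_n}. \tag{5}$$

**Lemma A.2** (Chaining)**.** *For every sample, $\gamma_2(F\circ T,\|\cdot\|_n)\lesssim S_n\sqrt{B\log(2\rho)}$.*

The proof uses only Lemma A.1 and standard Gaussian estimates. It is given in Appendix C.1.

From now on, let
$$s=\log(8\rho/\delta),\qquad\eta=\sqrt{Bs/n}.$$
Since $s\le3\log(2\rho/\delta)$, condition (4) with a large $C$ makes $\sigma\eta$ smaller than any prescribed constant. By Markov's inequality, a random variable exceeds $e$ times its $L^s$ norm with probability at most $\delta/8$.

**Lemma A.3.** *Let $l(y,0)=0$, and let $l$ satisfy (3) on a bounded interval $I\ni0$, with $K$ as in Assumption 3.1(ii). Write $l_f=l(Y,f(X))$.*

*(i) For any class $\mathcal C$ of $I$-valued functions,*
$$\Big\|\sup_{f\in\mathcal C}|(P_n-P)l_f|\Big\|_{L^s}\lesssim\frac\sigma{\sqrt n}\Big\|\gamma_2(F\circ\mathcal C,\|\cdot\|_n)+\sqrt s\sup_{f\in\mathcal C}\|F\circ f\|_n\Big\|_{L^s}.$$

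*(ii) Under (4), $\|S_n\|_{L^s}\le4$. If also $b\ge1$ and $I\supset[-bU,bU]$, then*
$$\Big\|\sup_{g\in bT}|(P_n-P)l_g|\Big\|_{L^s}\lesssim b^p\sigma\eta .$$

*Proof.* (i) Symmetrize with independent signs $\epsilon_i$ and condition on $X_{1:n}$. The variables $\epsilon_i[l(Y_i,f(X_i))-l(Y_i,f'(X_i))]$ are then independent and centered. By Lemma A.1(i), their subgaussian norms are at most $2\sigma|F(f(X_i))-F(f'(X_i))|$.

The process $n^{-1/2}\sum_i\epsilon_il(Y_i,f(X_i))$ therefore has subgaussian increments with respect to a constant multiple of $\sigma\|F\circ f-F\circ f'\|_n$. Apply (F3), and bound the value at the base point by comparing it with $f'=0$. Then integrate over $X_{1:n}$.

(ii) Apply part (i) to the function $\Psi(|t|)$, which satisfies (3) with the constant $K=p$. Lemma A.2 and (5) give
$$\|S_n\|_{L^s}\le2+C'\eta\|S_n\|_{L^s}.$$
As $S_n$ is bounded, the first claim follows once $C'\eta\le1/2$. For the second, use part (i), Lemma A.2, (5) and the inequality $|F(bt)-F(bt')|\le2pb^p|F(t)-F(t')|$. □

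Below we write $\tilde\ell(y,t)=\ell(y,t)-\ell(y,0)$.

## B The Proof of Theorem 3.2

Let $T'=4RT$. Since $L_n(h_n+g_n)\le L_n(h_n)$, Theorem 3.1, applied with $\delta/2$, shows that $g_n\in T'$ with probability at least $1-\delta/2$.

The population problem can be localized as well. If $L(h+g)\le L(h)$, convexity gives
$$L(g/2)\le\tfrac12L(h+g)+\tfrac12L(-h)\le Q_r,$$
so $g\in2RT$. Hence $\inf_{\mathcal F}L=\inf_{\mathcal H+T'}L$, and on the above event
$$L(f_n)-\inf_{\mathcal F}L\le2\sup_{f\in\mathcal H+T'}|(P_n-P)\tilde\ell_f|. \tag{6}$$

To bound this supremum, we switch $h$ off where $g$ is very large. If $\Psi$ is subquadratic or $a_n=\sqrt\kappa$, let $\chi\equiv1$. Otherwise, let $\chi(t)=\min\{1,(2-|t|/a_n)_+\}$. In both cases $\chi$ is $1$-Lipschitz and
$$\chi(t)^2\psi(|t|)^2\lesssim M(a_n)^2\big(1+\Psi(|t|)\big),\qquad|t|\le4RU. \tag{7}$$
Indeed, $\psi=1$ on $[0,1]$. For $|t|\ge1$ we have $\psi(|t|)^2\le M(|t|)^2\Psi(|t|)$, and $M(|t|)\lesssim M(a_n)$ wherever $\chi(t)\ne0$ in the stated range.

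**The truncated class.** For $g\in T'$ and $h\in\mathcal H$, put $f_{g,h}=g+\chi(g)h$. Then
$$|f_{g,h}|\le|g|+r,\qquad|f_{g,h}-f_{g',h}|\le(1+r)|g-g'|,\qquad|f_{g',h}-f_{g',h'}|=\chi(g')|h-h'|.$$
Also $\psi(t+r)\lesssim\psi(t)$. Lemma A.1(i) and (7) therefore give
$$\|F\circ f_{g,h}-F\circ f_{g',h'}\|_n\lesssim\Big\|F\circ\frac g{4R}-F\circ\frac{g'}{4R}\Big\|_n+M(a_n)\sqrt{S_n}\,\|h-h'\|_{\infty,n}.$$

The class $\mathcal H$ has diameter at most $2r$, so $\gamma_2(\mathcal H,\|\cdot\|_{\infty,n})\lesssim C_H$ by (F1). By (F1) and Lemma A.2, the $\gamma_2$ functional of $\{F\circ f_{g,h}\}$ is at most a constant times
$$S_n\big(\sqrt{B\log(2\rho)}+M(a_n)C_H\big).$$
By (5), its radius is at most a constant times $\sqrt{BS_n}$. Lemma A.3 now shows that, with probability at least $1-\delta/8$,
$$\sup_{g\in T',\,h\in\mathcal H}|(P_n-P)\tilde\ell_{f_{g,h}}|\lesssim\sigma\varepsilon_n(\delta). \tag{8}$$
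If $\chi\equiv1$, the theorem follows from (6) and (8).

**The truncation error.** In the remaining case,
$$|\tilde\ell_{g+h}-\tilde\ell_{f_{g,h}}|\le rK(Y)\psi(|g|+r)\mathbf 1\{|g|>a_n\}\lesssim\frac{K(Y)\Psi(|g|)}{a_n}.$$
Since $\mathbb E[K(Y)\mid X]\le\sigma$, we have $P[K\Psi(|g|)]\lesssim\sigma$ on $T'$. Apply Lemma A.3(ii) to $l(y,t)=K(y)\Psi(|t|)/p$. It gives $\sup_{T'}P_n[K\Psi(|g|)]\lesssim\sigma$ with probability at least $1-\delta/8$.

On this event the suprema in (6) and (8) differ by at most a constant times $\sigma/a_n$. In the present case $\Psi(a_n)\ge n/C_H^2$, so
$$\frac1{a_n}\le\frac{M(a_n)C_H}{\sqrt n}.$$
A union bound over the three events completes the proof. □

## C The Proof of Theorem 3.1

Let $\ell_r(y)=\max_{|t|\le r}\tilde\ell(y,t)$. Since $0\le\ell_r\le\Psi(r)K$, we have $\|(P_n-P)\ell_r\|_{L^s}\lesssim\sigma\eta$. By this, Lemma A.3(ii) and (4), with probability at least $1-\delta$,
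$$|(P_n-P)\ell_r|\le\tfrac14,\qquad\sup_{g\in2RT}|(P_n-P)\tilde\ell_g|\le\tfrac14 .$$

Work on this event. The set $D=\{g\in\mathcal G:P_n\tilde\ell_g\le P_n\ell_r\}$ is convex and contains $0$. If $\|g\|_\Psi=2R$, Assumption 3.1(iii) gives $P\tilde\ell_g>P\ell_r+1$, so $g\notin D$. By convexity, $D\subset2RT$.

Now suppose $\|h\|_\infty\le r$ and $L_n(h+g)\le L_n(h)$. Then
$$L_n(g/2)\le\tfrac12L_n(h+g)+\tfrac12L_n(-h)\le L_n(0)+P_n\ell_r.$$
Thus $g/2\in D$ and $g\in4RT$. The sup-norm bound follows from Lemma A.1(iii). □

### C.1 The Proof of Lemma A.2

Fix the sample, and put $\mu=P_X+P_n$ and $S=S_n$. Integrals are with respect to $\mu$ unless stated otherwise, and $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. Every $g\in T$ satisfies $\int\Psi(|g|)\le S$.

Let $\zeta$ be a standard Gaussian vector in $(\mathcal G,\|\cdot\|_\mu)$. By (2), $\mathbb E\zeta(x)^2\le\kappa$ for every $x$.

We shall describe each $g\in T$ by a path in a tree. The following lemma provides one step of the description.

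**Lemma C.1.** *Let $\|\cdot\|$ be a norm on $\mathcal G$ and $m=\mathbb E\|\zeta\|$. Let $A\subset\mathcal G$ be compact and nonempty, $c\in\mathcal G$ and $u>0$. There are a finite set $\mathcal Z\subset A$ and code lengths $b(z)\ge0$ with $\sum_{z\in\mathcal Z}e^{-b(z)}\le1$, such that every $f\in A$ has a codeword $z\in\mathcal Z$ with*
$$\|f-z\|\le u,\qquad b(z)\le\log2+8m^2\|f-c\|_\mu^2/u^2 .$$

*Proof.* Choose $z_j$ to minimize $\|z-c\|_\mu$ among the points of $A$ at $\|\cdot\|$-distance at least $u$ from $z_1,\dots,z_{j-1}$. By compactness the procedure stops. Assign to $f$ the first $z_j$ with $\|f-z_j\|<u$. Since $f$ was eligible at step $j$, we have $\|z_j-c\|_\mu\le\|f-c\|_\mu$.

The open $\|\cdot\|$-balls of radius $u/2$ about the $z_j$ are disjoint. Let $e^{-b(z_j)}$ be the probability that $c+u\zeta/(4m)$ falls in the $j$th ball. By Markov's inequality, the ball of the same radius about $c$ has probability at least $1/2$. Shifting the Gaussian density and using the symmetry of the ball gives
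$$e^{-b(z_j)}\ge\tfrac12\exp\big(-8m^2\|z_j-c\|_\mu^2/u^2\big).\qquad\square$$

**Step 1: Scales and envelope.** Set
$$N=\lceil\log_2(2\rho)\rceil,\quad q=(p+8)N,\quad v_k=4^{-k}\Phi^{-1}(\kappa S),\quad u_k=v_k/32,\quad\omega_k=\omega(v_k).$$
By Lemma A.1(ii),
$$\Phi(v_k)/16\le\Phi(v_{k+1})\le\Phi(v_k)/4,\qquad\omega_k\le\omega_{k+1}\le4\omega_k. \tag{9}$$

Let $\hat g(x)=\sup_{g\in T}|g(x)|$, so that $\hat g\le U\le v_0$. Expanding in an orthonormal basis and using Lemma A.1(iii) gives $\int\hat g^2\le\rho v_0^2/\kappa$.

An Auerbach basis $g_1,\dots,g_\rho$ of $(\mathcal G,\|\cdot\|_\Psi)$ lies in $T$, and all coordinates of elements of $T$ in this basis lie in $[-1,1]$. Hence $\hat g\le\sum_j|g_j|$. Convexity and the order condition then give $\int\Psi(\hat g)\le\rho^pS$.

Consequently the measure
$$d\nu=\big(\kappa\hat g^2/v_0^2+\Psi(\hat g)/S\big)\,d\mu$$
has mass at most $2\rho^p\le2^q$.

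**Step 2: The tree.** We build a finite tree of depth $N+1$. A node at depth $k$ carries a compact convex set $A_k\subset T$, a point $z_k\in A_k$, a set of inputs $J_k\subset\mathcal X$ and a weight function $w_k\ge0$. The root has $A_0=T$, $z_0=0$, $J_0=\mathcal X$ and $w_0=0$.

At a node of depth $k$, let $c_k$ minimize $\int_{J_k}f^2$ over $f\in A_k$, and call the minimum $E_k$. Define the norm
$$\|f\|_{(k)}=\|f\|_{L^q(\nu)}+\Big(\frac qS\int w_kf^2\Big)^{1/2}.$$
Apply Lemma C.1 with this norm and with $A_k,c_k,u_k$. Each codeword $z_{k+1}$ defines a child by
$$\begin{aligned}
A_{k+1}&=\{f\in A_k:\|f-z_{k+1}\|_{(k)}\le2u_k\}, & J_{k+1}&=J_k\cap\{|z_{k+1}|\le2v_{k+1}\},\\
I_{k+1}&=J_k\setminus J_{k+1}, & w_{k+1}&=w_k+\Psi(v_{k+1})\mathbf 1_{I_{k+1}}.
\end{aligned}$$
The norms are nondecreasing along a path, and
$$\operatorname{diam}(A_{k+1},\|\cdot\|_{(k)})\le4u_k=v_{k+1}/2. \tag{10}$$

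Fix $g\in T$ and define its path as follows. Given $g\in A_k$, let $\pi_k$ minimize $\int_{J_k}f^2$ over
$$\{f\in A_k:\|f-g\|_{(k)}\le u_k\}.$$
Let $z_{k+1}$ be the codeword of $\pi_k$, and let $b_k$ be its length. The triangle inequality gives $g\in A_{k+1}$. Steps 3 to 5 concern this path.

**Step 3: An exceptional set.** Let $\mathcal N$ be the union, along the path, of the sets $\{|f-g|>v_k\}$ with $f\in\{z_k,c_k,\pi_k\}$.

Each of these sets has $\nu$-measure at most $2^{-q}$. For $k\ge1$ this follows from (10) and Markov's inequality. For $k=0$, use $z_0=c_0=0$, $|g|\le v_0$ and $\|\pi_0-g\|_{(0)}\le u_0$. Therefore $\nu(\mathcal N)\le3(N+2)2^{-q}\le16^{-N}$.

Using (9), $\Phi(v_0)=\kappa S$ and $\Psi(\hat g)\le\kappa M_*^2$, we obtain
$$\omega_k\int_{\mathcal N}\hat g^2\le4^k16^{-N}S,\qquad\int_{\mathcal N}\Psi(\hat g)\le S,\qquad\int_{\mathcal N}\Psi(\hat g)^2\le M_*^2\Phi(v_N). \tag{11}$$
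Outside $\mathcal N$, the definitions give
$$|g|\le3v_k\ \text{ on }J_k,\qquad v_j<|g|\le12v_j\ \text{ on }I_j. \tag{12}$$

Write $w=w_{N+1}$. By (12), $w\le\Psi(|g|)$ outside $\mathcal N$. On all of $I_j$ we have $v_j<|z_j|\le\hat g$, so $w\le\Psi(\hat g)$ everywhere. Thus $\int w\le2S$, and along the path
$$\mathbb E\|\zeta\|_{(k)}\le\nu(\mathcal X)^{1/q}\sqrt{q\kappa}+\sqrt{2q\kappa}\le4\sqrt{q\kappa}.$$
Lemma C.1 now yields
$$\Phi(v_k)\,b_k\lesssim\Phi(v_k)+q\kappa\,\omega_k\|\pi_k-c_k\|_\mu^2. \tag{13}$$

**Step 4: The code lengths.** Let $0\le k<N$. By (10),
$$\|c_{k+2}-g\|_{(k)}\le\|c_{k+2}-g\|_{(k+1)}\le4u_{k+1}=u_k,$$
so $c_{k+2}$ is a competitor in the definition of $\pi_k$. Since $c_k$ minimizes $\int_{J_k}f^2$ over a convex set containing $\pi_k$,
$$\int_{J_k}(\pi_k-c_k)^2\le\int_{J_k}\pi_k^2-E_k\le E_{k+2}-E_k+\int_{J_k\setminus J_{k+2}}c_{k+2}^2 .$$

Outside $\mathcal N$, we have $|c_{k+2}|\le4v_k$ on $J_k$, and $|\pi_k-c_k|\le2v_k$ everywhere. Also $|g|>v_{k+2}$ on $J_{k+2}^c\setminus\mathcal N$. Adding the integral over $J_k^c$ gives
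$$\|\pi_k-c_k\|_\mu^2\le E_{k+2}-E_k+16v_k^2\,\mu(|g|>v_{k+2})+4\int_{\mathcal N}\hat g^2. \tag{14}$$

Multiply (14) by $\omega_k$ and sum over $k<N$. We treat the three resulting sums in turn.

- Since $\omega_k$ is nondecreasing and $E_k\ge0$,
$$\sum_{k<N}\omega_k(E_{k+2}-E_k)\le\omega_NE_N+\omega_{N+1}E_{N+1}.$$
Here $E_k\le\int_{J_k}g^2$. By (12) and Lemma A.1(ii), $\omega_kg^2\le3\Phi(|g|)$ on $J_k\setminus\mathcal N$. With (11), the sum is $\lesssim S$.
- By (9), $\sum_k\Phi(v_k)\mathbf 1\{|g|>v_{k+2}\}\lesssim\Phi(|g|)$ pointwise. The second sum is therefore $\lesssim S$.
- The third sum is $\lesssim S$ by (11).

Put $\beta_k=\sum_{j\le k}(b_j+1)$. From (9) and (13) we conclude that
$$\sum_{k<N}\Phi(v_k)\beta_k\le\frac43\sum_{j<N}\Phi(v_j)(b_j+1)\lesssim q\kappa S. \tag{15}$$

**Step 5: The lengths of the links.** Attach to a node the function $Z_k=(F\circ z_k)\mathbf 1_{J_k^c}$, so that $Z_0=0$.

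On $I_j\setminus\mathcal N$, the functions $g$ and $z_i$, $i\ge j$, are bounded in absolute value by $13v_j$. If $I_j$ is nonempty then $v_j\le U$, so on $I_j$
$$\psi(13v_j)^2\lesssim\Psi(v_j)^2/v_j^2\le M_*^2\,\omega_j\,w. \tag{16}$$
Set $I_0=\emptyset$ and $J_{-1}=\mathcal X$. By Lemma A.1(i), (9) and (16), outside $\mathcal N$,
$$(Z_{k+1}-Z_k)^2\lesssim M_*^2\,\omega_k\,w\,\Big[v_k^2\,\mathbf 1_{I_k\cup I_{k+1}}+(z_{k+1}-z_k)^2\,\mathbf 1_{J_{k-1}^c}\Big].$$

For $k\ge1$, both $z_k$ and $z_{k+1}$ lie in $A_k$, and $w\mathbf 1_{J_{k-1}^c}=w_{k-1}$. Hence (10) gives
$$\int_{J_{k-1}^c}w\,(z_{k+1}-z_k)^2\le\frac{Sv_k^2}{4q}.$$
On $\mathcal N$ we use $|Z_{k+1}-Z_k|\le2\Psi(\hat g)$ and (11). Since the $I_j$ are disjoint and $N\le q$,
$$\sum_{k<N}\frac{\|Z_{k+1}-Z_k\|_\mu^2}{\Phi(v_k)}\lesssim M_*^2\Big(\int w+\frac{NS}q+1\Big)\lesssim M_*^2S. \tag{17}$$

For the last link, outside $\mathcal N$ we have
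$$(F\circ g-Z_N)^2\lesssim M_*^2\,\Phi(v_N)\,\Psi(|g|).$$
On $J_N$ this follows from $|g|\le3v_N$ and Lemma A.1(ii). On $J_N^c$ it follows from (16) and $|g-z_N|\le v_N$. Together with (11) and (9), this gives
$$\|F\circ g-Z_N\|_\mu^2\lesssim M_*^2S\,\Phi(v_N)\le BS^2/\rho. \tag{18}$$

**Step 6: The Gaussian supremum.** Let $W$ be the isonormal Gaussian process on $L^2(\mu)$. Every non-root node has a link $\Delta=Z_{k+1}-Z_k$ and a cumulative length $\beta=\beta_k\ge1$. By Lemma C.1, the sum of $e^{-\beta}$ over the nodes at depth $j$ is at most $e^{-j}$.

A union bound with the Gaussian tail inequality shows that
$$\xi=\max_{\text{nodes}}\frac{|W(\Delta)|}{\|\Delta\|_\mu\sqrt\beta}\qquad(0/0:=0)$$
satisfies $\mathbb P(\xi^2>2+t^2)\le2e^{-t^2/2}$. Hence $\mathbb E\xi\lesssim1$. By the Cauchy–Schwarz inequality, (15) and (17), the path of every $g\in T$ satisfies
$$|W(Z_N)|\le\xi\sum_{k<N}\|Z_{k+1}-Z_k\|_\mu\sqrt{\beta_k}\lesssim\xi S\sqrt{Bq}. \tag{19}$$

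Let $T_0\subset T$ be an $\epsilon_0$-net in $\|\cdot\|_\Psi$, where $\epsilon_0=\rho^{-(p+1)/2}$ and $\log|T_0|\le\rho\log(3/\epsilon_0)\lesssim\rho q$. Use (19), together with (18) and the Gaussian maximal inequality for the last links. This gives
$$\mathbb E\max_{g\in T_0}W(F\circ g)\lesssim S\sqrt{Bq}.$$

Finally, for $g,g'\in T$ we have $|g-g'|\le\hat g\,\|g-g'\|_\Psi$. Therefore
$$\|F\circ g-F\circ g'\|_\mu\le p\|\Psi(\hat g)\|_\mu\|g-g'\|_\Psi\le p\sqrt{B\rho^pS}\,\|g-g'\|_\Psi .$$
Dudley's bound on the modulus of continuity gives
$$\mathbb E\sup_{\|g-g'\|_\Psi\le\epsilon_0}|W(F\circ g-F\circ g')|\lesssim\sqrt{B\rho^pS}\int_0^{\epsilon_0}\sqrt{\rho\log(3/u)}\,du\lesssim\sqrt{BSq}.$$
Thus $\mathbb E\sup_TW(F\circ g)\lesssim S\sqrt{B\log(2\rho)}$. The lemma follows from (F2) and $\|\cdot\|_n\le\|\cdot\|_\mu$. □

## D The Proof of Theorem 3.3

We give one construction for each term of $\varepsilon_n(\delta)$. The theorem follows by choosing the construction for the larger term.

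Let $c_0=2^{-2p-3}$. We use repeatedly that $\Lambda(t/2)\ge2^{-p}\Lambda(t)$, and that $\Lambda$ is a continuous increasing bijection of $[0,\infty)$.

### D.1 The Eigenvalue Term

Choose $a,\tau>0$ with $\tau\Lambda(a)=c_0$. In the subquadratic case, take $\tau=2/\kappa$. Otherwise, take $a=\sqrt\kappa/2$. In both cases $\tau\le2/B\le1/(4\rho)$.

**The laws.** Let $Y=0$ and
$$\mathcal X=\{\pm1\}^\rho\cup\{x_1,\dots,x_\rho\}\cup\{o,o'\}.$$
The law $P^{(0)}$ spreads mass $1/4$ uniformly on the cube. It gives mass $\tau$ to each $x_j$ and mass $1/4$ to $o$. The remaining mass, at least $1/4$, goes to $o'$. For $1\le j\le\rho$, the law $P^{(j)}$ moves mass $\epsilon\tau$ from $x_j$ to $o'$, where
$$\epsilon^2=\min\Big\{\frac14,\ \frac{\log(\rho/\delta)}{16n\tau}\Big\}.$$

**The linear class.** Let $g_\theta(z)=\langle\theta,z\rangle$ on the cube, $g_\theta(x_j)=a\theta_j$, and $g_\theta(o)=g_\theta(o')=0$. Divide the features by $\max(a,\sqrt\rho)$, so that $\|\phi\|_2\le1$. Under every $P^{(j)}$ the Gram matrix is diagonal, with entries at least
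$$\frac{1/4+a^2\tau/2}{\max(a^2,\rho)}\ge\frac1\kappa .$$

**The nonparametric class.** For $j\ge1$, let $h_j(z)=-z_j$ on the cube and $h_j=0$ elsewhere. Apply Jensen's inequality conditionally on $z_j$. It shows that if $x_j$ has mass $u$, the least risk in $h_j+\mathcal G$ is
$$V(u)=\min_t\big\{\tfrac14\Lambda(|1-t|)+u\Lambda(a|t|)\big\}.$$

Since $V(\tau)\le c_0<\Lambda(1/2)/4$, any minimizer at $u=\tau$ exceeds $1/2$. Evaluating at this minimizer gives
$$0\le V((1-\epsilon)\tau)\le V(\tau)-2\gamma,\qquad\gamma=2^{-p-1}c_0\epsilon .$$
Let $h_0=b\mathbf 1_{\{o\}}$, where $b\in[0,1]$ solves $\Lambda(b)/4=V(\tau)-\gamma$. Under every law considered, the least risk in $h_0+\mathcal G$ is $V(\tau)-\gamma$.

The class $\mathcal H=\{h_0,\dots,h_\rho\}$ has entropy integral at most $\sqrt{\log(\rho+1)}\le C_H$. The cosets $h_j+\mathcal G$ are disjoint. For each $0\le j\le\rho$, every $f\in\mathcal F$ outside $h_j+\mathcal G$ has excess risk at least $\gamma$ under $P^{(j)}$.

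**The testing argument.** Suppose that, under every $P^{(j)}$, the rule has excess risk below $\gamma$ with probability greater than $1-\delta$. Then for some $j\ge1$, the event $\{\hat f\in h_j+\mathcal G\}$ has probability at most $\delta/\rho$ under $P^{(0)}$ and at least $3/4$ under $P^{(j)}$. The data processing inequality gives
$$n\,\mathrm{KL}(P^{(j)}\|P^{(0)})\ge\tfrac34\log(\rho/\delta)-\log2\ge\tfrac14\log(\rho/\delta).$$
Bounding the divergence by the $\chi^2$-divergence gives instead
$$n\,\mathrm{KL}(P^{(j)}\|P^{(0)})\le n\epsilon^2(\tau+4\tau^2)\le\tfrac18\log(\rho/\delta).$$
This is a contradiction. Since $\tau\le2/B$, we have $\gamma\gtrsim\min\{1,\sqrt{B\log(2\rho/\delta)/n}\}$, as required.

### D.2 The Entropy Term

Let $m=\lfloor C_H^2\rfloor$. Take $a=1$ in the subquadratic case and $a=a_n$ otherwise, and put
$$\tau=\frac{c_0}{\Lambda(a)},\qquad\epsilon^2=\min\Big\{\frac14,\ \frac m{32n\tau}\Big\}.$$

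**The construction.** The inputs are $o$ and $x_i^\pm$ for $1\le i\le m$. The response is $Y=1$ at $o$ and $Y=0$ elsewhere. For $u\in\{\pm1\}^m$, the law $P^{(u)}$ gives mass $1-\tau$ to $o$ and mass $\tau(1\mp\epsilon u_i)/(2m)$ to $x_i^\pm$.

Let $g_\theta(o)=\theta$ and $g_\theta(x_i^\pm)=a\theta$. With $\phi=g_1/a$, the Gram matrix is a scalar, and it is at least $1/a^2\ge1/\kappa$.

For $w\in\{\pm1\}^m$, let $h_w(o)=0$ and $h_w(x_i^\pm)=\pm w_i$. This class has entropy integral at most $\sqrt{m\log2}\le C_H$.

**The excess risk.** Let $d$ denote the Hamming distance. Direct calculation under $P^{(u)}$ gives
$$L(h_w+g_\theta)-L(h_u+g_\theta)=\tau\epsilon\,\frac{d(u,w)}m\,\big[\Lambda(|a\theta+1|)-\Lambda(|a\theta-1|)\big].$$
If $\theta\ge1/2$, then $|a\theta-1|\le a\theta$. By convexity the bracket is then at least
$$\Lambda(a\theta+1)-\Lambda(a\theta)\ge\psi(a\theta+1)\ge2^{1-p}\Lambda(a)/a.$$
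If $\theta<1/2$, the risk is at least $2^{-p-1}$, whereas $\inf_{\mathcal F}L\le\tau\Lambda(a+1)\le2^{-p-3}$. In both cases,
$$L(h_w+g_\theta)-\inf_{\mathcal F}L\ge2^{1-p}c_0\,\frac\epsilon a\,\frac{d(u,w)}m. \tag{20}$$

**The testing argument.** If $u$ and $u'$ differ in one coordinate, then
$$\mathrm{KL}(P^{(u)}\|P^{(u')})=\frac{\tau\epsilon}m\log\frac{1+\epsilon}{1-\epsilon}\le\frac{4\tau\epsilon^2}m.$$
By Pinsker's inequality, the two sample laws are at total variation distance at most $1/4$.

The output $\hat f$ determines a sign vector $\hat w$. Assouad's lemma provides a $u$ with $\mathbb E\,d(u,\hat w)\ge3m/8$. Since $d\le m$, it follows that $d(u,\hat w)\ge m/8$ with probability at least $1/4\ge\delta$. On this event, (20) bounds the excess risk from below by a constant times
$$\frac\epsilon a\gtrsim\min\Big\{\frac1a,\ \frac{\sqrt{\Lambda(a)}}a\,\frac{C_H}{\sqrt n}\Big\}.$$

If $a=1$, then $M(a_n)=1$ and the right side is $\min\{1,C_H/\sqrt n\}$. Otherwise $a=a_n>1$ and $\Lambda(a)\le n/C_H^2$, so the right side equals $M(a_n)C_H/\sqrt n$. This completes the proof. □
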